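# NETS in Wide Panels: A Fourth-Root Barrier for the Global Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

The NETS estimator of Barigozzi and Brownlees is the global minimizer of an adaptive LASSO objective that fits the Granger and contemporaneous networks of a VAR together. We determine how weak a link it can recover from $n=T^\zeta$ series and $T$ observations. We consider Gaussian VARs with well-conditioned spectra and a bounded number of links, and pre-estimators that are uniformly accurate but not sparse. In the worst case, and up to factors $T^{o(1)}$, the weakest recoverable link has size $T^{-1/2}$ for $\zeta<1$ and $n^{1/4}T^{-1/2}$ for $1<\zeta<2$. For $\zeta>2$ there is a system with five links of size $1/2$ that no tuning recovers. The same example contradicts, for every $\zeta>1$, the consistency theorem stated for NETS. An $\ell_1$ constraint restores the resolution $T^{-1/2}$ for all $\zeta$.

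**Keywords:** Networks, VAR, Adaptive LASSO, Non-convex Estimation, Lower Bounds

**JEL:** C13, C32, C55

## 1 Introduction

A sparse vector autoregression carries two networks. The autoregressive coefficients define a directed Granger network, and the partial correlations of the innovations define an undirected contemporaneous network. Barigozzi and Brownlees (2016), henceforth BB, estimate both by minimizing one penalized objective. Their Proposition 3 states that the minimizer is consistent and selects the correct links when $n=O(T^\zeta)$, for any $\zeta>0$.

This paper finds how far such a result can be pushed. The answer depends on whether there are more series than observations.

Our first result is a lower bound. We give a Gaussian VAR with five links in which, once $n/T\to\infty$, the objective rewards the creation of a spurious common factor. If the pre-estimator of the partial correlations is not itself sparse, removing this factor requires a penalty of order $\sqrt n/T$. Such a penalty erases true links weaker than $n^{1/4}T^{-1/2}$. The bound holds for all tuning values at once, so cross-validation cannot avoid it.

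Our second result is an upper bound for every global minimizer, valid for Gaussian VARs with well-conditioned spectra. When the number of links is bounded, it matches the lower bound up to logarithmic factors. The resolution of NETS therefore jumps from $T^{-1/2}$ to $T^{-1/4}$ as $\zeta$ crosses one. The same jump occurs for every positive exponent in the adaptive weights.

Three lines of research are closely related. The first is joint estimation of regression coefficients and error precision matrices (Rothman, Levina, and Zhu, 2010). Lee and Liu (2012) give low-dimensional theory, and Lin, Basu, Banerjee, and Michailidis (2016) analyse a well-initialized alternating algorithm in high dimension. Basu and Michailidis (2015) and Barigozzi, Cho, and Owens (2024) estimate VARs in separate steps. We know of no earlier matching bounds for the unconstrained joint minimizer.

The second line concerns failures of penalized estimation. Li, Qian, Levina, and Zhu (2020) conjecture, in a related model, that joint estimation generally does not improve on two steps. Heinävaara, Leppä-aho, Corander, and Honkela (2016) show inconsistency caused by real, ill-conditioned latent structure. Our example is well conditioned, and its factor is created by the estimator. It exploits the fact that convex penalties on two factors induce a concave penalty on their product (see Hoff, 2017).

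The third line supplies our tools. Loh and Wainwright (2015) handle non-convex losses with an $\ell_1$ side constraint, which is the repair we use. To work without that constraint we combine the coding idea of Besag (1974) with Maurey's random sparsification (Pisier, 1981). The latter is applied to penalized likelihoods by Barron, Huang, Li, and Luo (2008) and Chatterjee and Barron (2014).

Section 2 presents the estimator and the example, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2 Methodology

### 2.1 Model

For a fixed order $p$, we observe $y_{1-p},\dots,y_T$ from the stationary $n$-dimensional VAR
$$
y_t=A_0x_t+\epsilon_t,\qquad x_t=(y_{t-1}',\dots,y_{t-p}')',\qquad \epsilon_t\sim \text{i.i.d. }N(0,C_0^{-1}).
$$
The vector $\alpha$ collects the entries of $A$, and $\rho$ collects the partial correlations $\rho^{ij}=-c_{ij}/\sqrt{c_{ii}c_{jj}}$. We call each non-zero entry of $\theta=(\alpha',\rho')'$ a link.

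The true value $\theta_0$ has support $\mathcal A$. We put $q=\max(|\mathcal A|,1)$, let $s\in(0,1]$ be a lower bound on the absolute size of the true links, and write
$$
\delta=\sqrt{(\log T)/T}.
$$
All these quantities may depend on $T$.

### 2.2 Estimation

Let $\widetilde\theta$ and $\widehat c_{ii}$ be pre-estimators, and let $D=\operatorname{diag}(d_i)$ with $d_i=\sqrt{\widehat c_{ii}}$. Let $P$ be the symmetric matrix with unit diagonal and off-diagonal entries $-\rho^{ij}$. The sample average of the loss in equation (12) of BB is
$$
L(\theta)=\frac1T\sum_{t=1}^T\|M(y_t-Ax_t)\|^2,\qquad M=D^{-1}PD .
$$
For a fixed $\gamma\ge0$, the estimator $\widehat\theta$ is any global minimizer of
$$
L(\theta)+\operatorname{Pen}(\theta),\qquad
\operatorname{Pen}(\theta)=\lambda^G\sum_i\frac{|\alpha_i|}{|\widetilde\alpha_i|^\gamma}+\lambda^C\sum_{i<j}\frac{|\rho^{ij}|}{|\widetilde\rho^{ij}|^\gamma}, \tag{1}
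$$
where $\lambda^G,\lambda^C>0$. A coordinate with infinite weight is held at zero. BB take $\gamma=1$, the plain LASSO is $\gamma=0$, and the general exponent is that of Zou (2006). A minimizer exists because the objective is continuous and coercive.

### 2.3 A spurious factor

Our example has $p=1$, $n\ge8$ and $c_{ii}=1$ for all $i$. Its only links are
$$
\alpha_{13}=\alpha_{23}=\rho^{12}=\tfrac12,\qquad \alpha_{45}=\rho^{67}=s\in(0,\tfrac12]. \tag{2}
$$
Here $\|A_0\|_{\rm op}\le1/\sqrt2$, and the eigenvalues of $C_0$ lie in $[1/2,3/2]$. The series $j\ge8$ are independent white noises.

Informally, the mechanism is the following. Raise $\alpha_{13}$ and $\alpha_{23}$ by a large amount $\tau$, so that residuals 1 and 2 both contain the term $-\tau y_{3,t-1}$. Move $\rho^{12}$ close to one, so that these terms cancel in the first two equations.

Residual 1 now acts as a factor. Each other series can fit its chance correlation with $y_{3,t-1}$ through a partial correlation of order $1/(\tau\sqrt T)$. The total gain is of order $n/T$. With a common tuning value $\lambda$, the cost is of order
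$$
\lambda\big(\tau+nT^{(\gamma-1)/2}/\tau\big).
$$
Optimizing over $\tau$ suggests the critical penalty and link size
$$
\lambda_*=\sqrt n\,T^{-(3+\gamma)/4},\qquad s_*=\lambda_*^{1/(1+\gamma)}=T^{-1/4}(n/T)^{1/(2+2\gamma)} .
$$

## 3 Theory

The assumptions are stated in Appendix A.2. Assumptions 1 and 2 correspond to those of BB, with Gaussian innovations. They require well-conditioned spectra, polynomial growth of $n$, and pre-estimation errors that are uniformly $O(\delta)$.

Assumption 3 is used only for the lower bound. It requires half of the $|\widetilde\rho^{1j}|$ to be at least of order $T^{-1/2}$, the usual size of sampling noise. Any pre-estimator satisfying Assumption 2 satisfies both assumptions once magnitudes below $T^{-1/2}$ are raised to $T^{-1/2}$.

**Proposition 1** (lower bound). *Consider model (2) under Assumptions 1–3, with $n/T\to\infty$. There is a constant $c_0>0$ such that, with probability tending to one, the following hold for all $\lambda^G,\lambda^C>0$ and all global minimizers.*

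*(a) If $\max(\lambda^G,\lambda^C)\le c_0\lambda_*$, then $\widehat\theta$ has at least $c_0n/T$ false links.*

*(b) If in addition $\min(\lambda^G,\lambda^C)\ge\delta^{1+\gamma}/c_0$, then $\|\widehat\theta-\theta_0\|\ge c_0$.*

*(c) If $s=o(s_*)$, then the support of $\widehat\theta$ differs from $\mathcal A$, whatever the tuning.*

*The same is true if (1) is minimized over stable VARs with $P\succ0$. If $n/(T\log T)\to\infty$, part (c) also holds when $L$ is replaced by the Gaussian likelihood loss*
$$
\frac1T\sum_t(y_t-Ax_t)'DPD(y_t-Ax_t)-\log\det P,\qquad P\succ0 .
$$

Take $\gamma=1$, $s=1/2$ and $n=\lfloor T^\zeta\rfloor$ with $\zeta>1$. Choose a common tuning value with $\delta=o(\lambda)$ and $\lambda=o(\min\{1,\sqrt n/T\})$. All hypotheses of Proposition 3 of BB then hold, but parts (a) and (b) contradict its error bound and their Corollary 1. The gap lies in their Lemma 5, which treats the Karush–Kuhn–Tucker conditions as sufficient for a minimum. The loss is convex in $\alpha$ and in $\rho$ separately, but not jointly.

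The next result shows that no other mechanism requires a substantially larger penalty.

**Proposition 2** (upper bound). *Let Assumptions 1 and 2 hold, with $\lambda^G=\lambda^C=\lambda$. Define*
$$
\mu=\lambda\delta^{-\gamma},\qquad e=q\delta+\sqrt q\,\lambda s^{-\gamma},\qquad \kappa=(n+T)\delta^2+q .
$$
*Suppose that $\delta=o(s)$ and $\sqrt q\,e=o(1)$, and that one of the following holds:*

*(i) $n\delta^2=o(1)$ and $\delta=o(\mu)$;*

*(ii) $\delta\kappa=o(\lambda\mu)$;*

*(iii) the minimization is restricted to $|\theta|_1\le r_T$, where $r_T\ge|\theta_0|_1+1$ and $\delta r_T=o(\mu)$.*

*Then, for any $\eta>0$, there is a constant $K$ such that, with probability at least $1-O(T^{-\eta})$, every global minimizer satisfies*
$$
\|\widehat\theta-\theta_0\|\le Ke .
$$
*If also $e=o(\min\{s,\mu\})$, then on the same event $\operatorname{sign}(\widehat\theta_i)=\operatorname{sign}(\theta_{0i})$ for all $i$, zeros included.*

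For bounded $q$ and $n\ge T$, condition (ii) reads
$$
\lambda\big/\big\{\lambda_*(\log T)^{(3+\gamma)/4}\big\}\to\infty .
$$
The two propositions thus locate the critical penalty up to a logarithmic factor. It is $\sqrt n/T$ for NETS and $\sqrt n/T^{3/4}$ for the plain LASSO.

**Corollary 1** (critical exponent). *Let Assumptions 1 and 2 hold with $q$ bounded. Let $\gamma>0$, $n=\lfloor T^\zeta\rfloor$ with $\zeta>0$, and $s=T^{-\beta}/2$ with $\beta\ge0$. Define*
$$
\beta_*=\begin{cases}\dfrac12,&\zeta<1,\\[2mm] \dfrac14-\dfrac{\zeta-1}{2+2\gamma},&\zeta>1.\end{cases}
$$

*(a) If $\zeta\neq1$ and $\beta<\beta_*$, the choice $\lambda=s^{1+\gamma}/\log T$ recovers both networks with probability tending to one.*

*(b) If $\zeta>1$ and $\beta>\beta_*$, then in model (2), under Assumption 3, the probability that some tuning recovers both networks tends to zero. If $\beta>1/2$, no estimator recovers them uniformly over models with at most five links.*

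*(c) Under the constraint $|\theta|_1\le\log T$, the choice in (a) succeeds for every $\zeta>0$ and $\beta<1/2$.*

For $\gamma=1$, the weakest recoverable link is as follows, up to factors $T^{o(1)}$.

| | $\zeta<1$ | $1<\zeta<2$ | $\zeta>2$ |
|---|---|---|---|
| NETS | $T^{-1/2}$ | $n^{1/4}T^{-1/2}$ | fails even at $s=1/2$ |
| NETS with $\ell_1$ constraint | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-1/2}$ |

Under Assumption 2, thresholding $\widetilde\theta$ at $\delta\log T$ already recovers the networks whenever $\beta<1/2$. In wide panels, unconstrained joint minimization can therefore lose information contained in its own weights.

## 4 Conclusions

For Gaussian VARs with boundedly many links and non-sparse pre-estimators, we have found the exact recovery exponent of NETS for every $\zeta\ne1$. It is optimal for $\zeta<1$, is halved just above $\zeta=1$, and reaches zero at $\zeta=2$.

These results concern the estimator as BB define it. Their coordinate descent algorithm may stop at a better-behaved local minimum, and a sparse pre-estimator may exclude the spurious links in advance. Proposition 2 allows $q$ to grow, though more slowly than BB do, and we do not claim that its dependence on $q$ is sharp. The logarithmic factors and the window $T/\log T\lesssim n\lesssim T$ remain open.

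## A Technical appendix

### A.1 Preliminary Definitions

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_{\rm op}$ for the spectral norm. The symbols $|\cdot|_1$ and $|\cdot|_0$ denote the entrywise $\ell_1$ norm and the number of non-zero entries. Row $i$ of a matrix $H$ is $H_i$.

Positive constants $c,K$ may change between occurrences. They depend only on $p,\gamma,\eta$, the constants in the assumptions, and the exponents of any polynomial bounds. We always take $T$ large.

Let $Y,X,E$ have columns $y_t/\sqrt T$, $x_t/\sqrt T$, $\epsilon_t/\sqrt T$, and let $Z$ stack $E$ above $X$. Put $M_0=(\operatorname{diag}C_0)^{-1}C_0$ and $U=M_0E$. For a given $\theta$, define
$$
\Delta=A-A_0,\qquad B=M-M_0,\qquad \Gamma=M\Delta,\qquad W=BE-\Gamma X .
$$
The matrix $B$ has zero diagonal. Since $L(\theta)=\|U+W\|^2$,
$$
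L(\theta)-\|U\|^2=\|W\|^2+2\langle UE',B\rangle-2\langle UX',\Gamma\rangle. \tag{A-1}
$$
Let $\Delta^\circ$ and $B^\circ$ retain only the entries at which the true parameter is zero. Put
$$
a=|\Delta|_1,\qquad a^\circ=|\Delta^\circ|_1,\qquad b^\circ=|B^\circ|_1 .
$$

### A.2 Assumptions

**Assumption 1.** The VAR is stable and Gaussian, and $n=O(T^\zeta)$ for some $\zeta>0$. The eigenvalues of $C_0$, and those of the spectral density of $y_t$ at all frequencies, lie in a fixed compact subset of $(0,\infty)$.

**Assumption 2.** For each $\eta>0$ there is $K$ such that, with probability at least $1-O(T^{-\eta})$,
$$
\max_i|\widetilde\theta_i-\theta_{0i}|+\max_i|\widehat c_{ii}-c_{0,ii}|\le K\delta .
$$

**Assumption 3.** For some $c>0$, with probability tending to one, $|\widetilde\rho^{1j}|\ge cT^{-1/2}$ for at least $n/2$ indices $j$.

Under Assumption 1 the singular values of $M_0$ lie in $[c,K]$. Also $\max_i|\theta_{0i}|\le K$, because $A_0\operatorname{Var}(x_t)A_0'\preceq\operatorname{Var}(y_t)$.

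### A.3 Lemmas

Assumptions 1 and 2 are in force. Each conclusion below holds with probability at least $1-O(T^{-\eta})$, simultaneously over the stated arguments.

**Lemma 1.**

*(a) The rows of $E,X,U$ have norm at most $K$. The entries of $UX'$ and $M_0'UX'$, and the off-diagonal entries of $UE'$, are at most $K\delta$ in absolute value.*

*(b) For every conformable $H$, $\|HZ\|\ge c\|H\|-K\delta|H|_1$.*

*(c) If $n\delta^2=o(1)$, then $c\|H\|\le\|HZ\|\le K\|H\|$ for every $H$, and $\|UX'\|_{\rm op}\le K\sqrt n\,\delta$.*

**Lemma 2.** *Let $\Phi_S(\vartheta)$ be random functions indexed by $S\subseteq\{1,\dots,n\}$ and by $\vartheta$ in a centred cube whose dimension and side are polynomial in $T$. Suppose that $\mathsf E\exp\{-hT\Phi_S(\vartheta)\}\le1$ for a constant $h>0$. Suppose also that, on the event of Lemma 1, their Lipschitz constants are bounded by a power of $T$. Then, for all $S$ and $\vartheta$,*
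$$
\Phi_S(\vartheta)\ge-K\delta^2(1+|S|+|\vartheta|_0).
$$

The next lemma is the main step. It limits the gain available at parameters far from the truth.

**Lemma 3.** *Fix $K_0$ and let $\nu^2=(n+T)\delta^3$. For all $\theta$ with $|\theta|_1\le T^{K_0}$,*
$$
\|U\|^2-L(\theta)\le K\big\{\nu\big(a^\circ+b^\circ+\sqrt{a\,b^\circ}\big)+\kappa\big\}.
$$

**Lemma 4.** *Suppose that $q\delta=o(1)$, and put $\Lambda=\delta(1+|\theta|_1+|\theta_0|_1)(a^\circ+b^\circ)$. For all $\theta$,*
$$
L(\theta)-\|U\|^2\ge c\|W\|^2-K(q^2\delta^2+\Lambda),\qquad \|B\|+\|\Gamma\|\le K(\|W\|+\Lambda).
$$
*If $n\delta^2=o(1)$, the same inequalities hold for $|\theta|_1\le T^{K_0}$ with $\Lambda=\delta(a^\circ+b^\circ)$.*

### A.4 Proofs of Propositions

**Proof of Proposition 1.** Every event used below has probability tending to one and does not involve the tuning values.

*Step 1: construction.* Let $x=X_3$ and $z_j=\langle E_j,x\rangle$ for $j\ge8$. Given $x$, the $z_j$ are i.i.d. $N(0,\|x\|^2/T)$, and $\|x\|^2\to1$ in probability. By the law of large numbers, $\sum_jz_j^2\le2n/T$, and fewer than $n/4$ of the $|z_j|$ are below $T^{-1/2}/5$. Let $\mathcal J$ be the set of $j\ge8$ that satisfy the bound in Assumption 3. Then
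$$
g:=\sum_{j\in\mathcal J}z_j^2\asymp n/T\to\infty .
$$

An $n\times T$ standard Gaussian matrix has spectral norm at most $\sqrt n+\sqrt T+u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Treating the first seven rows by Lemma 1(a), we obtain
$$
\|E\|_{\rm op}+\|X\|_{\rm op}\le K\sqrt g .
$$

Put $\tau=\sqrt g\,T^{(1+\gamma)/4}$. Let $\theta^\dagger$ have only the following non-zero entries:
$$
\alpha_{i3}=\frac12+\frac{\tau}{d_i}\quad(i=1,2),\qquad \rho^{1j}=-\frac{d_jz_j}{2\tau}\quad(j\in\mathcal J),\qquad \rho^{12}=1-\omega,
$$
where
$$
\omega=\sum_{j\in\mathcal J}(\rho^{1j})^2=(1+o(1))\frac{g}{4\tau^2}\to0 .
$$
Its autoregressive matrix is nilpotent, hence stable. Deleting row and column 1 from $P$ leaves the identity, with Schur complement $1-(1-\omega)^2-\omega=\omega(1-\omega)$. Thus $P\succ0$ and $\det P=\omega(1-\omega)$.

*Step 2: the objective at $\theta^\dagger$.* The residual matrix $R=Y-AX$ satisfies $d_iR_i=d_iE_i-\tau x$ for $i=1,2$. For $j\in\mathcal J$,
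$$
(MR)_j=E_j-\tfrac12z_jv,\qquad v=x-d_1E_1/\tau .
$$
Since $\|\sum_{\mathcal J}z_jE_j\|\le Kg$ and $\tau\to\infty$,
$$
\sum_{j\in\mathcal J}\big(\|(MR)_j\|^2-\|E_j\|^2\big)=-\Big\langle\sum_{j\in\mathcal J}z_jE_j,v\Big\rangle+\frac g4\|v\|^2=-\Big(\frac34+o(1)\Big)g .
$$
The first row is given by
$$
d_1(MR)_1=d_1E_1-(1-\omega)d_2E_2-\omega\tau x+\frac1{2\tau}\sum_{j\in\mathcal J}d_j^2z_jE_j .
$$
Its squared norm is at most $K(1+g^2/\tau^2)=o(g)$. The second row has the same form without the sum. Rows 3 to 7 contribute $O(1)$, and each remaining row equals $E_j$.

Write $\bar\lambda=\max(\lambda^G,\lambda^C)$. The pre-estimates of $\alpha_{13},\alpha_{23},\rho^{12}$ tend to $1/2$, and $\sum_{\mathcal J}|z_j|\le\sqrt{ng}\le Kg\sqrt T$. Therefore
$$
\operatorname{Pen}(\theta^\dagger)\le K\bar\lambda\big(\tau+gT^{(1+\gamma)/2}/\tau\big)\le Kg\,\bar\lambda/\lambda_* .
$$
Let $L_8=\sum_{j\ge8}\|E_j\|^2$. If $\bar\lambda\le c_0\lambda_*$ with $c_0$ small, comparison with $\theta^\dagger$ gives
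$$
L(\widehat\theta)+\operatorname{Pen}(\widehat\theta)\le L_8-g/2. \tag{A-2}
$$

*Step 3: part (a).* A series $j\ge8$ touched by no estimated link contributes exactly $\|E_j\|^2$ to the loss. If $k$ of the series $j\ge8$ are touched, then $L(\widehat\theta)\ge L_8-Kk$. So (A-2) forces $k\ge cg$. Each link touching such a series is false, and a link touches at most two series.

*Step 4: part (b).* We have $\Gamma=M_0\Delta+B\Delta$ and $\|UX'\|_{\rm op}\le Kg$. By (A-1) and Lemma 1(a), at $\widehat\theta$,
$$
L(\widehat\theta)-\|U\|^2\ge-K\delta(|B|_1+|\Delta|_1)-Kg\|B\|\|\Delta\| .
$$
The weights outside $\mathcal A$ are at least $c\delta/c_0$, so for small $c_0$ the penalty exceeds $K\delta(a^\circ+b^\circ)$. Since $L_8\le\|U\|^2$ and $q=5$, (A-2) yields
$$
g/2\le K\delta(\|B\|+\|\Delta\|)+Kg\|B\|\|\Delta\| .
$$
Hence $c\le\|B\|+\|\Delta\|\le K(\|\widehat\theta-\theta_0\|+\delta)$, which proves (b).

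*Step 5: part (c).* Suppose that $\widehat\theta$ has support $\mathcal A$. As a function of $\alpha_{45}$ alone, the loss is convex, with derivative $-2\langle Y_4,X_5\rangle$ at zero. By (B-2) below, this derivative is $O(s+\delta)$. The weight of $\alpha_{45}$ is at least $c\lambda^G(s+\delta)^{-\gamma}$. Thus $\widehat\alpha_{45}\ne0$ requires
$$
\lambda^G\le K(s+\delta)^{1+\gamma}.
$$
The same argument for $\rho^{67}$, using $\langle Y_6,Y_7\rangle=O(s+\delta)$, gives the same bound on $\lambda^C$. As $s+\delta=o(s_*)$, we get $\bar\lambda=o(\lambda_*)$, and (a) gives a contradiction.

The comparisons above use only $\theta^\dagger$ and the points obtained by setting $\alpha_{45}$ or $\rho^{67}$ to zero. These remain feasible when stability and $P\succ0$ are imposed.

*Step 6: the Gaussian loss.* Let $L_8'=\sum_{j\ge8}d_j^2\|E_j\|^2$. Any $\theta$ supported in $\mathcal A$ has loss at least $L_8'$, because $\det P\le1$ by Hadamard's inequality. At $\theta^\dagger$ the loss equals
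$$
L_8'+O(1)+2\omega\langle d_1R_1,d_2R_2\rangle-\sum_{j\in\mathcal J}d_j^2z_j\langle E_j,v\rangle-\log\{\omega(1-\omega)\}.
$$
The last three terms contribute $(\frac12+o(1))g$, $-(1+o(1))g$ and $O(\log T)=o(g)$. So no minimizer is supported in $\mathcal A$ when $\bar\lambda\le c_0\lambda_*$. This loss is also convex in each of $\alpha_{45}$ and $\rho^{67}$, with derivatives $O(s+\delta)$ at zero. Step 5 therefore applies. □

**Proof of Proposition 2.** We work on the events of Assumption 2 and of the lemmas.

*Step 1: the basic inequality.* The weights $w_i=\lambda/|\widetilde\theta_i|^\gamma$ satisfy
$$
w_i\ge c\lambda\ \text{ for all }i,\qquad w_i\ge c\mu\ \text{ for }i\notin\mathcal A,\qquad w_i\le K\lambda s^{-\gamma}\ \text{ for }i\in\mathcal A .
$$
In all three cases $\lambda\le\mu$ and $\delta=o(\mu)$. Moreover, $q\lambda$ and $\operatorname{Pen}(\theta_0)$ are $O(\sqrt q\,e)=o(1)$.

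At $\theta_0$ we have $\Gamma=0$, and $B$ has at most $2q$ non-zero entries, each $O(\delta)$. So (A-1) gives $L(\theta_0)\le\|U\|^2+Kq^2\delta^2$. By optimality,
$$
L(\widehat\theta)-\|U\|^2+\operatorname{Pen}(\widehat\theta)\le Kq^2\delta^2+\operatorname{Pen}(\theta_0)=o(1). \tag{A-3}
$$
In particular $|\widehat\theta|_1\le Kn/\lambda$, which is polynomial in $T$ because $\lambda\ge\delta^{1+\gamma}$.

From now on all quantities are evaluated at $\widehat\theta$. Let $\operatorname{Pen}^\circ$ be the part of the penalty outside $\mathcal A$, so that $a^\circ+b^\circ\le K\operatorname{Pen}^\circ/\mu$.

*Step 2: localization.* We claim that Lemma 4 applies with $\Lambda\le o(1)\operatorname{Pen}^\circ$. This is immediate in cases (i) and (iii).

In case (ii) we have $\nu^2\le\delta\kappa=o(\lambda\mu)$, hence also $\nu=o(\mu)$. Since $a\le K(\operatorname{Pen}(\widehat\theta)+1)/\lambda$, Lemma 3 and (A-3) give
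$$
\operatorname{Pen}(\widehat\theta)\le o(1)\big(\operatorname{Pen}(\widehat\theta)+1\big)+K\kappa .
$$
Thus $1+|\widehat\theta|_1+|\theta_0|_1\le K\kappa/\lambda$. It follows that $\Lambda\le K\delta\kappa(\lambda\mu)^{-1}\operatorname{Pen}^\circ$, which proves the claim.

*Step 3: the rate.* Put $\phi^2=\|W\|^2+\operatorname{Pen}^\circ$. Lemma 4 and (A-3) give
$$
\phi^2\le Kq^2\delta^2+K\Big[\sum_{i\in\mathcal A}w_i\big(|\theta_{0i}|-|\widehat\theta_i|\big)\Big]_+ . \tag{A-4}
$$
The right side is $o(1)$, so $\|B\|+\|\Gamma\|\le K\phi=o(1)$. The singular values of $M=M_0+B$ then lie in $[c,K]$, and $\|\Delta\|\le K\|\Gamma\|$. Consequently
$$
\|\widehat\theta-\theta_0\|\le K(\phi+q\delta).
$$
The sum in (A-4) is at most $K\sqrt q\,\lambda s^{-\gamma}\|\widehat\theta-\theta_0\|$. Hence $\phi^2\le Ke^2+Ke\phi$, so $\phi\le Ke$, and the error bound follows.

*Step 4: selection.* Since $e=o(s)$, the signs on $\mathcal A$ are correct. Also
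$$
|B|_1+|\Delta|_1+|\widehat\theta-\theta_0|_1\le K(\sqrt q\,e+e^2/\mu)=o(1),
$$
so the constraint in case (iii) is inactive.

The gradient of $L$ in $A$ is $-2(M_0'U+B'U+M'W)X'$. The derivative in $\rho^{ij}$ is a combination, with bounded coefficients, of entries $(i,j)$ and $(j,i)$ of $(U+W)(E-\Delta X)'$. By Lemma 1(a), every partial derivative is at most $K(\delta+\|W\|)\le Ke=o(\mu)$ in absolute value. A non-zero $\widehat\theta_i$ with $i\notin\mathcal A$ would require a derivative of magnitude $w_i\ge c\mu$. Hence there is none. □

**Proof of Corollary 1.** Let $\beta<1/2$ and $\lambda=s^{1+\gamma}/\log T$. Then
$$
e=O(s/\log T),\qquad \mu=(s/\log T)(s/\delta)^\gamma .
$$
Hence $\delta=o(s)$, $e=o(\min\{s,\mu\})$ and $\delta\log T=o(\mu)$. Cases (i) and (iii) of Proposition 2 give part (a) for $\zeta<1$ and part (c).

For $\zeta>1$, case (ii) requires $n\delta^{3+\gamma}\log^2T=o(s^{2+2\gamma})$, which holds when $\beta<\beta_*$. When $\beta>\beta_*$ we have $s=o(s_*)$, and Proposition 1(c) applies.

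Finally, compare model (2) with the same model with $\alpha_{45}=0$. The Kullback–Leibler divergence of the second sample law from the first is $Ts^2/2+O(s^4)$, where the last term comes from $y_0$. It tends to zero when $\beta>1/2$. By Pinsker's inequality no test separates the two models, whose Granger networks differ. □

## B Proofs of Complementary Results

We use two elementary facts.

*Gaussian quadratic forms.* Let $\xi$ be standard Gaussian, $H$ symmetric, and $h>0$ with $h\|H\|_{\rm op}\le1/4$. Then
$$
\log\mathsf E\,e^{-h(\xi'H\xi+2v'\xi)}\le-h\operatorname{tr}H+2h^2\|H\|^2+4h^2\|v\|^2. \tag{B-1}
$$
Indeed, the left side equals $-\frac12\log\det(I+2hH)+2h^2v'(I+2hH)^{-1}v$, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$.

*Thinning.* To thin a number $u\neq0$ at level $\ell$, replace it by $u/\pi_u$ with probability $\pi_u=\min(1,|u|/\ell)$, and by zero otherwise. The result has mean $u$, mean absolute value $|u|$, magnitude at most $\max(|u|,\ell)$, and variance at most $\ell^2\pi_u\le\ell|u|$. Zeros are left alone. Entries are always thinned independently, with the data held fixed.

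**Proof of Lemma 1.** The argument is standard; see Basu and Michailidis (2015). The Gaussian process $(\epsilon_t',x_t')'$ has bounded spectral density, and its covariance matrix has eigenvalues in $[c,K]$. For $\|v\|\le K$, the vector $\sqrt T\,v'Z$ thus has a covariance matrix of bounded spectral norm. By (B-1), Chernoff's bound and polarization, for $\|v\|,\|w\|\le K$ and $0<u\le1$,
$$
\Pr\big(|v'(ZZ'-\mathsf EZZ')w|>u\big)\le4e^{-cTu^2}. \tag{B-2}
$$
Part (a) follows by a union bound, since $\mathsf E\,UX'=0$ and $\mathsf E\,UE'$ is diagonal.

Take $k=\lfloor c_1/\delta^2\rfloor$ with $c_1$ small. Apply (B-2) on $1/4$-nets of the unit spheres of all coordinate subspaces of dimension at most $k$. These nets contain at most $e^{Kc_1T}$ points in total. We obtain $c\|v\|\le\|v'Z\|\le K\|v\|$ for every $k$-sparse $v$.

Split a general $v$ into blocks of $k$ entries of decreasing magnitude. The norms of all blocks after the first sum to at most $|v|_1/\sqrt k$. Hence $\|v'Z\|\ge c\|v\|-K\delta|v|_1$. Applying this to the rows of $H$ gives (b).

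If $n\delta^2=o(1)$, every vector is $k$-sparse, which gives the first claim in (c). The second follows from (B-2) with $u=K\sqrt n\,\delta$, applied on $1/4$-nets of the unit spheres of $\mathbb R^n$ and $\mathbb R^{np}$. □

**Proof of Lemma 2.** Round $\vartheta$ towards zero on a polynomially fine grid. This does not increase $|\vartheta|_0$, and it changes $\Phi_S$ by at most $1/T\le\delta^2$. There are at most $T^{K_1k}$ pairs of a set and a grid point with $|S|+|\vartheta|_0=k$. For each pair, Markov's inequality gives
$$
\Pr\{\Phi_S(\vartheta)<-K\delta^2(1+k)\}\le T^{-hK(1+k)} .
$$
Take $K$ large and sum over all pairs and all $k\ge0$. □

**Proof of Lemma 3.** Let $J$ be the set of series with no true contemporaneous link, and let $R=E-\Delta X$. At most $2q$ rows lie outside $J$, and together they contribute at most $Kq$ to $\|U\|^2-L(\theta)$. For $j\in J$, row $j$ of $M_0$ is a coordinate vector and $U_j=E_j$. It remains to bound
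$$
G=\sum_{j\in J}\big(\|E_j\|^2-\|(MR)_j\|^2\big).
$$

*Step 1: an exponential inequality for a subset of the equations.* Fix $S\subseteq J$, a matrix $\Delta$, and an $|S|\times n$ matrix $F$. Let $I_S$ consist of the rows $S$ of the identity, and let $F_{\cdot S}$ consist of the columns $S$ of $F$. Let $\sigma_-,\sigma_+$ be constant lower and upper bounds on the eigenvalues of $\Sigma=C_0^{-1}$. Put $\varsigma=\sigma_-/(2\sigma_+)$ and define
$$
N=(I+\varsigma FF')^{-1},\qquad f=\operatorname{tr}(F'NF),
$$
$$
Q_S(F,\Delta)=\|N^{1/2}(I_S+F)(E-\Delta X)\|^2-\|I_SE\|^2 .
$$
The factor $N$ can only lower the loss, and it ensures that $\|N^{1/2}(I_S+F)\|_{\rm op}\le K$ for every $F$.

With $m_t=(I_S+F)\Delta x_t$, we have $TQ_S=\sum_tQ_t$, where
$$
Q_t=\epsilon_t'H\epsilon_t-2m_t'N(I_S+F)\epsilon_t+m_t'Nm_t,
$$
$$
H=-I_S'(I-N)I_S+I_S'NF+F'NI_S+F'NF .
$$
Here $0\preceq N\preceq I$, $\operatorname{tr}(I-N)=\varsigma f$, $\|NF\|^2\le f$ and $\|F'NF\|_{\rm op}\le1/\varsigma$. It follows that $\|H\|_{\rm op}\le K$ and $\|H\|^2\le Kf$.

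Since $S\subseteq J$, we have $\Sigma I_S'=I_S'\Sigma_{SS}$ with $\Sigma_{SS}$ diagonal. The entries of $N$ are at most one in absolute value. Therefore
$$
\operatorname{tr}(H\Sigma)\ge-\varsigma\sigma_+f-2\sigma_+|F_{\cdot S}|_1+\sigma_-f=\tfrac12\sigma_-f-2\sigma_+|F_{\cdot S}|_1 .
$$
Apply (B-1) conditionally on the past. For a small constant $h$,
$$
\begin{aligned}
\log\mathsf E\big[e^{-hQ_t}\mid\text{past}\big]&\le-h\operatorname{tr}(H\Sigma)-h\,m_t'Nm_t+Kh^2(f+m_t'Nm_t)\\
&\le-h\big(\tfrac14\sigma_-f-2\sigma_+|F_{\cdot S}|_1\big).
\end{aligned}
$$
Iterating over $t$ shows that $\Phi_S=Q_S-\sigma_-f/4+2\sigma_+|F_{\cdot S}|_1$ satisfies the moment condition of Lemma 2. The Lipschitz condition holds because $N$ is $\varsigma$-Lipschitz as a function of $FF'$. Thus, for all $S\subseteq J$ and all $F,\Delta$ in a cube of polynomial side,
$$
Q_S(F,\Delta)\ge\tfrac14\sigma_-f-K|F_{\cdot S}|_1-K\delta^2(1+|S|+|F|_0+|\Delta|_0). \tag{B-3}
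$$

We now fix the data on this event and that of Lemma 1. All further expectations are over auxiliary randomization, and all matrices constructed remain polynomially bounded.

*Step 2: sparsifying $\Delta$.* Let $a_l^\circ=|\Delta_l^\circ|_1$. We modify the rows of $\Delta^\circ$ in two ways.

- If $a_l^\circ>1/\delta$, replace $\Delta_l^\circ$ by a basic minimum-$\ell_1$ solution $v$ of $vX=\Delta_l^\circ X$. It has at most $T$ non-zero entries and no larger $\ell_1$ norm. There are at most $\delta a^\circ$ such rows.
- Otherwise, thin the row at level $c_1\delta$, for a small constant $c_1$.

Add back $\Delta-\Delta^\circ$ and call the result $\overline\Delta$. Put $\pi=\sqrt{T\delta^3}$, so that $\delta\le\pi^2$ and $\pi\le\min(\nu,1)$. Then
$$
\delta^2\,\mathsf E|\overline\Delta|_0\le q\delta^2+T\delta^3a^\circ+\delta a^\circ/c_1\le q\delta^2+(1+1/c_1)\pi^2a^\circ .
$$

The rows of $(\overline\Delta-\Delta)X$ are independent and centred. Row $l$ has expected squared norm at most $Kc_1\min(1,\delta a_l^\circ)$. The squared norms of the columns of $N^{1/2}F$ sum to $f$. Hence
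$$
\mathsf E\,Q_S(F,\overline\Delta)\le Q_S(F,\Delta)+Kc_1\delta\sum_{l\in S}a_l^\circ+Kc_1f .
$$
Choose $c_1$ so that the last term is at most $\sigma_-f/4$. Apply (B-3) to $\overline\Delta$, take expectations, and use $N\preceq I$. For all $S$ and $F$ this gives
$$
\|I_SE\|^2-\|(I_S+F)R\|^2\le K\Big\{|F_{\cdot S}|_1+\delta^2(q+|S|+|F|_0)+\pi^2a^\circ+\delta\sum_{l\in S}a_l^\circ\Big\}. \tag{B-4}
$$

*Step 3: sampling the equations and sparsifying $B$.* Put each $j\in J$ in $S$ independently with probability $\pi$. Let $a_l=|\Delta_l|_1$, so that $\|R_l\|\le K(1+a_l)$. Form $F$ from the rows $S$ of $B$ by thinning $B_{jl}$ at level $\delta/(1+a_l)$. Define
$$
V=\sum_{j\in J}\sum_{l=1}^n\min\{1,(1+a_l)|B_{jl}|/\delta\}.
$$
Then $\mathsf E|F|_0=\pi V$. By the variance bound for thinning, the left side of (B-4) has expectation at least $\pi G-K\pi\delta^2V$.

The diagonal of $B$ is zero, so an entry can appear in $F_{\cdot S}$ only if two distinct indices are sampled. The rows $J$ of $B$ and $B^\circ$ coincide. Hence $\mathsf E|F_{\cdot S}|_1\le\pi^2b^\circ$. Taking expectations in (B-4) and dividing by $\pi$,
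$$
G\le K\{\pi(a^\circ+b^\circ)+n\delta^2+q+\delta^2V\}.
$$
Finally, let $b_l=\sum_{j\in J}|B_{jl}|$. By the Cauchy–Schwarz inequality,
$$
\delta^2V\le\sum_l\min\{n\delta^2,\delta(1+a_l)b_l\}\le\sum_l\Big(\delta b_l+\sqrt{n\delta^3a_lb_l}\Big)\le\delta b^\circ+\nu\sqrt{a\,b^\circ}.
$$
Since $\delta\le\pi\le\nu$, the lemma follows. □

**Proof of Lemma 4.** *General case.* Write
$$
\Gamma=M\Delta^\circ+B^\circ(\Delta-\Delta^\circ)+(M-B^\circ)(\Delta-\Delta^\circ).
$$
The first two terms have $\ell_1$ norm at most $K\Lambda/\delta$. The third has at most $q(2q+1)$ non-zero entries, and $B-B^\circ$ has at most $2q$. Applying the Cauchy–Schwarz inequality to these entries,
$$
\delta(|B|_1+|\Gamma|_1)\le Kq\delta(\|B\|+\|\Gamma\|)+K\Lambda .
$$
Since $W=(B,-\Gamma)Z$ and $q\delta=o(1)$, Lemma 1(b) gives $\|B\|+\|\Gamma\|\le K(\|W\|+\Lambda)$. Then (A-1) and Lemma 1(a) give
$$
L(\theta)-\|U\|^2\ge\|W\|^2-Kq\delta\|W\|-K\Lambda\ge\tfrac12\|W\|^2-K(q^2\delta^2+\Lambda).
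$$

*The case $n\delta^2=o(1)$.* Lemma 1(c) gives $\|B\|+\|\Gamma\|\le K\|W\|$. For the other inequality we must allow $M$ to be singular.

Let $2c_2$ be a constant lower bound on the singular values of $M_0$. Let $\Pi$ project onto the span of the right singular vectors of $M$ with singular value below $c_2$. On this span $\|Bv\|\ge c_2\|v\|$, so $r=\operatorname{rank}\Pi\le K\|B\|^2$.

Put $\Delta^\perp=(I-\Pi)\Delta$. The matrices $M\Delta^\perp$ and $M\Pi\Delta$ have orthogonal column spaces. Hence $\|\Delta^\perp\|\le K\|\Gamma\|$ and $\|M\Pi\Delta\|\le\|\Gamma\|$. We can therefore write
$$
\Gamma=H+B\Delta^\perp,\qquad H=M_0\Delta+B\Pi\Delta=M_0\Delta^\perp+M\Pi\Delta,\qquad \|H\|\le K\|\Gamma\| .
$$

For any fixed matrix $\overline H$ and constant $c_3>0$, the variable $c_3\|\overline HX\|^2-\langle U,\overline HX\rangle$ satisfies the moment condition of Lemma 2. This follows from the conditional Gaussian moment generating function, with $h$ a small multiple of $c_3$. Apply that lemma to $\overline H=M_0\overline\Delta+H^{(1)}H^{(2)}$, with parameter $(\overline\Delta,H^{(1)},H^{(2)})$.

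Factor $B\Pi\Delta=H^{(1)}H^{(2)}$ through an orthonormal basis of the range of $\Pi$. Padded with zeros, the factors are polynomially bounded and have at most $Knr$ non-zero entries. Obtain $\overline\Delta$ from $\Delta$ by thinning the entries of $\Delta^\circ$ at level $\delta$. Then
$$
\mathsf E\,\overline H=H,\qquad \mathsf E\|\overline HX\|^2\le\|HX\|^2+K\delta a^\circ,\qquad \mathsf E|\overline\Delta|_0\le q+a^\circ/\delta .
$$
Averaging the conclusion of Lemma 2 gives
$$
\langle UX',H\rangle\le c_3\|HX\|^2+K(c_3)\{\delta a^\circ+\delta^2(q+nr)\}.
$$
Here $\|HX\|\le K\|W\|$ and $\delta^2nr\le o(1)\|W\|^2$. The remaining terms of (A-1) satisfy
$$
|\langle UX',B\Delta^\perp\rangle|\le\|UX'\|_{\rm op}\|B\|\|\Delta^\perp\|\le o(1)\|W\|^2,
$$
$$
|\langle UE',B\rangle|\le K\delta\big(b^\circ+\sqrt q\,\|W\|\big).
$$
Substituting into (A-1), with $c_3$ small, proves the lemma. □
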